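# On Relative versus Absolute Realizations of Structured Controllers: the Cost in State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An LTI controller is *relative* if its output depends only on differences of measurements. Its minimal realization is then driven only by differences, but a realization that respects a communication graph need not be. We ask how many states must be added to obtain a realization that is both structured and relative. For connected undirected graphs with one scalar measurement per site, we prove that such a realization exists whenever a structured one does. A single stable filter network, with $O(\log N)$ states per edge of an $N$-site graph, converts every structured realization of every relative controller and preserves admissibility. The logarithm is necessary: on any bounded-degree graph of diameter greater than $n$, relative controllers with a structured realization of order $n$ need $\Theta(n\log n)$ states in the worst case. On a ring, one state per site may have to become $\Omega(\log N)$ states per site on average. On tori of fixed dimension two or more, a bounded number of states per site never has to become more than $O(\log^* N)$ on average.

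## I. Introduction

Realizing a centralized LTI controller is routine, since there is rarely a reason to use anything but a minimal realization. A distributed controller must also respect a communication graph, and this can take more states than the McMillan degree. The existence and construction of such *structured* realizations have been studied in [2]–[4], and for System Level Synthesis (SLS) [5] in [1], [6]. Recent work decides when a minimal realization with a prescribed sparsity pattern exists [7].

A second requirement comes from the sensors. In vehicle formations and many other networks, a site can measure only the differences between its own variable and those of its neighbors. The effect of such *relative feedback* on performance is studied in [8], [9]. As a constraint on the controller transfer matrix it is convex [1], [10].

An implementation has to meet both requirements at once. Jensen and Bamieh showed that every observable realization of a relative controller is driven by differences alone [1, Prop. V.2]. Relative sensing therefore costs no states in the centralized setting. A structured realization, however, need not be observable. The common part of the measurements can excite hidden modes and cancel only at the output, and deleting those modes can destroy the structure. Whether both properties can be obtained together is left open in [1, Rem. 2], for controllers produced by sparse closed-loop design.

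We ask the quantitative question, which to our knowledge has not been posed: *how much memory does a distributed controller need in order to do without absolute sensors?*

Several of our tools come from other fields. The upper bound uses leader election by flooding [11], and its analysis uses the record-counting argument behind Cohen's least-element lists [12]. Our basic example is dual to zero-skew clock distribution, where recursive constructions [13] and lower bounds for trees [14] are known. Our lower bound covers arbitrary dynamic networks, including those with feedback and cancellation. Its summation over a binary hierarchy is in the spirit of [15]. The result on tori combines iterated blocking, as in [16], with output-nulling subspaces [17].

### Contributions & Paper Structure

Section II states the problem and gives a motivating example. In Section III we show that *one filter network, depending only on the graph, makes every structured realization of a relative controller relative* (Thm. III.3). This settles the existence question of [1]. In Section IV we prove a matching lower bound: *on bounded-degree graphs of diameter greater than $n$, order $n$ becomes $\Theta(n\log n)$ in the worst case* (Cor. IV.2). We also show that *the average cost per site falls from logarithmic on the ring to at most iterated-logarithmic on higher-dimensional tori*, when local orders are bounded (Thm. IV.4). Section V discusses what remains open.

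## II. Problem Set-up & Motivation

Throughout, $\mathcal A$ is a connected undirected graph with $N\ge2$ sites, $E$ edges and maximum degree $\Delta$. The set $\mathcal N_i$ consists of site $i$ and its neighbors. Logarithms are base two.

Site $i$ has a scalar measurement $y_i$ and a possibly vector-valued control $u_i$. A controller $u=Ky$ is a proper real rational matrix. It is *relative* if $K(s)\mathbf 1=0$, where $\mathbf 1$ is the vector of ones. A realization
$$\dot\xi=A\xi+By,\qquad u=C\xi+Dy \tag{1}$$
assigns $n_i\ge0$ states to site $i$, and its *order* is $\sum_i n_i$. We use the terminology of [1].

**Definition II.1.** A matrix partitioned by sites is *structured* if its $(i,j)$ block vanishes for $j\notin\mathcal N_i$. The realization (1) is

- *structured* if $A,B,C,D$ are structured;
- a *network realization* if, in addition, $C$ and $D$ are block diagonal;
- *relative* if $B\mathbf 1=0$ and $D\mathbf 1=0$;
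- *admissible* if it is stabilizable and detectable.

In a structured relative realization, site $i$ needs only the states in $\mathcal N_i$ and the differences $y_j-y_i$ for $j\in\mathcal N_i$.

**Definition II.2.** For a relative $K$, let $n(K)$ be the least order of a structured realization. Let $n_{\rm rel}(K)$ be the least order of a realization that is both structured and relative.

We fix $\alpha>0$ and write $\tau=1/(s+\alpha)$.

### A. Motivating Example: Comparing Two Distant Sites

Let $a$ and $a'$ be sites at even distance $L\ge2$, and number the sites of a shortest path between them $0,\dots,L$. Pass $y_a$ and $y_{a'}$ toward the midpoint through first-order filters:
$$\xi_i=\tau\xi_{i-1}\ \ (0<i<L/2),\qquad \xi_i=\tau\xi_{i+1}\ \ (L/2<i<L),$$
$$u_{L/2}=\xi_{L/2}=\tau(\xi_{L/2-1}-\xi_{L/2+1}).$$
Here $\xi_0$ and $\xi_L$ stand for $y_a$ and $y_{a'}$, and all other controls are zero. This is a stable network realization, of order $L-1$, of the relative controller $K_L$ given by
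$$u_{L/2}=\tau^{L/2}(y_a-y_{a'}). \tag{2}$$

For $L>2$ this realization uses two absolute measurements. With relative sensors, $y_a-y_{a'}$ has to be assembled from $L$ edge differences. These originate at different distances from the midpoint, yet all must arrive through the same filter. Padding each one separately takes on the order of $L^2$ states. We will see that the best possible order is $\Theta(L\log L)$.

## III. Relative Realizations through a Change of Reference

In this section we convert a structured realization into a relative one while keeping its matrices $A$ and $C$.

**Definition III.1.** A *relative extension* of a structured realization (1) of $K$ is a realization of $K$ of the form
$$\begin{aligned}
\dot\xi_i&=\sum_{j\in\mathcal N_i}\big[A_{ij}\xi_j+B_{ij}(y_j-y_i)\big]+f_i,\\
u_i&=\sum_{j\in\mathcal N_i}\big[C_{ij}\xi_j+D_{ij}(y_j-y_i)\big]+g_i .
\end{aligned} \tag{3}$$
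Here $f_i$ and $g_i$ are linear functions of added states $\eta_i$ at site $i$. The added states obey $\dot\eta=F\eta+Wy$, with $F,W$ structured and $W\mathbf 1=0$. The extension is *stable* if $F$ is Hurwitz.

**Lemma III.1.** *A relative extension is structured and relative. It is a network realization if (1) is. A stable extension of an admissible realization is admissible.*

*Proof.* The first two claims can be read from (3). By the Kalman decomposition, a realization is admissible exactly when its number of closed right half-plane eigenvalues, with multiplicity, equals the McMillan degree of the unstable part of $K$. The state matrix of an extension is block triangular with diagonal blocks $A$ and $F$, so a stable extension changes neither number. ∎

### A. Reference Schedules

Put
$$M=A+\alpha I,\qquad h^k=M^kB\mathbf 1 .$$
For large $|s|$ we have $(sI-A)^{-1}=\sum_{k\ge0}\tau^{k+1}M^k$. Hence $K$ is relative exactly when
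$$D\mathbf 1=0\quad\text{and}\quad Ch^k=0\ \text{ for all }k\ge0. \tag{4}$$

We call $k$ the *age* of a term in this expansion. The idea is to let each site refer measurements of age $k$ to a reference site that depends on $k$. A *reference schedule* is a choice of sites $c(i,k)$ such that $c(i,0)=i$ and all $c(i,k)$ equal one fixed site for large $k$. Write $r_i^k=y_{c(i,k)}$.

**Lemma III.2.** *Let (1) be a structured realization of a relative $K$. For any reference schedule, (3) has transfer matrix $K$ when*
$$\begin{aligned}
f_i&=\sum_{k\ge0}\sum_{j\in\mathcal N_i}M_{ij}h_j^k\,\tau^{k+1}\big(r_j^k-r_i^{k+1}\big),\\
g_i&=\sum_{k\ge0}\sum_{j\in\mathcal N_i}C_{ij}h_j^k\,\tau^{k+1}\big(r_j^k-r_i^{k}\big).
\end{aligned} \tag{5}$$

*Proof.* See Appendix A. ∎

Both sums are finite, and a term is present only where two references disagree. We therefore want a schedule in which neighbors seldom disagree.

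### B. A Universal Filter Network

Rank the sites at random, and let $c(i,k)$ be the top-ranked site within distance $k$ of $i$. Two neighbors then disagree at only logarithmically many ages, and their disagreements satisfy a local recursion.

**Theorem III.3.** *There is a stable filter network $\dot\eta=F\eta+Wy$, depending only on $\mathcal A$ and $\alpha$, with the following properties.*

*(a) It yields a relative extension of every structured realization of every relative controller on $\mathcal A$.*

*(b) It has at most $2E\log N$ states, of which at most $3\deg(i)\log N$ are at site $i$.*

*Proof.* See Appendix B. ∎

The number of added states does not depend on the order of the controller.

By [1, Thm. IV.1], a controller has a structured realization if its transfer matrix is structured, or if its SLS closed-loop maps are. Every relative controller of either kind therefore has a realization that is both structured and relative. This answers the question in [1, Rem. 2].

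**Corollary III.4.** *If a relative $K$ has a structured realization of order $n\ge1$, then*
$$n_{\rm rel}(K)\le n+2\Delta n\log\big((\Delta+1)n\big).$$

*Proof.* Keep only the edges with an endpoint that carries a state. There are at most $\Delta n$ of them, and they cover at most $(\Delta+1)n$ sites. The system $(A,B,C,0)$ is a direct sum over the components of this subgraph, and each summand has a relative transfer matrix by (4). Apply Theorem III.3 to each component, then restore $D$. ∎

### C. When Fixed References Suffice

For some familiar realizations each site can remain its own reference. Let $H_j(s)=[(sI-A)^{-1}B\mathbf 1]_j$ be the response of site $j$ to a common input, and let $\nu_j$ be its McMillan degree.

**Proposition III.5.** *A structured realization of a relative $K$ has a relative extension with at most $\sum_j\deg(j)\,\nu_j$ added states. The extension is stable if $(C,A)$ is detectable.*

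*Proof.* See Appendix A. ∎

In general this bound is quadratic in the order. It is linear, at bounded degree, in two standard cases.

- For a spatially-invariant realization on a torus, $H_j=(sI-\sum_lA_{jl})^{-1}\sum_lB_{jl}$, so $\nu_j\le n_j$.
- In the state feedback SLS realization of [1], the states at each site form a separate filter driven by $v=\tau(sI-A_P-B_PK)y$, where $(A_P,B_P)$ is the plant. For a common input, $v=\tau(sI-A_P)\mathbf 1$ has degree at most one, so $\nu_j\le n_j+1$.

## IV. State Dimension Gap

In this section we show that no linear bound holds in general. Every dynamic comparison of just two distant sites is expensive.

**Theorem IV.1.** *Let $a,a'$ be sites at distance $L\ge1$, and let*
$$Ky=Dy+G(s)\,(y_a-y_{a'}),$$
*where $D$ is constant, $D\mathbf 1=0$, and $G$ is a nonzero strictly proper column. Every structured relative realization of $K$ has order at least*
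$$\frac L4\log\frac L{16}.$$

*Proof.* See Appendix C. ∎

The theorem places no restriction on stability, gains, or the location of the states.

**Corollary IV.2.** *If $n\ge1$ and $\mathcal A$ has diameter greater than $n$, then*
$$\frac n4\log\frac n{16}\ \le\ \max_{K\text{ relative},\ n(K)\le n}n_{\rm rel}(K)\ \le\ n+2\Delta n\log\big((\Delta+1)n\big).$$

*Proof.* The upper bound is Corollary III.4. The lower bound is trivial for $n\le16$. Otherwise apply Theorem IV.1 to $K_L$, where $L$ is the even member of $\{n,n+1\}$. ∎

**Example IV.1.** Consider the consensus plant $\dot x=u+w$, $y=x$, on a ring of $N$ sites. Let $K_s$ be the negative of the graph Laplacian, and take
$$K=K_s+\varepsilon K_L,\qquad L=2\lfloor N/4\rfloor .$$
Realize $K_L$ by a stable extension. At $\varepsilon=0$ the closed loop is Hurwitz modulo common shifts of $x$, so the same holds for small $\varepsilon\ne0$. Thus $K$ has finite $\mathcal H_2$ cost in the consensus problem of [1].

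With absolute sensors, $K$ needs at most one state per site. With relative sensors it needs at least $\frac18\log N-O(1)$ states per site on average. Allowing communication and relative sensing over $b$ hops only replaces $L$ by $\lceil L/b\rceil$ in Theorem IV.1. The gap is therefore unbounded for every fixed $b$.

In discrete time, the obstruction for (2) persists for nonlinear and time-varying sub-controllers with finite memory.

**Proposition IV.3.** *Let $a,a'$ be at distance $L=2^q$, with $q\ge2$. Let site $i$ have a finite state set $\Sigma_i$, a fixed state at time zero, and an arbitrary update rule*
$$\xi_i(t+1)=\phi_{i,t}\big(\xi_j(t),\,y_j(t)-y_i(t)\ :\ j\in\mathcal N_i\big).$$
*Suppose that, over inputs with values in $\{-1,0,1\}$, the state $\xi(t+L/2)$ determines $y_a(t)-y_{a'}(t)$ for each $t\ge0$. Then*
$$\sum_i\log|\Sigma_i|\ge\frac L4\log\frac L2 .$$

*Proof.* See Appendix D. ∎

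With absolute sensors, replacing $\tau$ by a unit delay in Section II-A performs the same task with at most $3L$ bits.

### A. Effects of Spatial Dimension

Corollary IV.2 applies on tori of every dimension. In dimension two or more, however, the controller $K_L$ occupies only a small part of the graph. It is natural to ask whether a controller that fills the torus can force a logarithmic cost per site, as on the ring. It cannot.

Let $\mathcal A$ be the torus $\mathbb Z_S^d$, with $S\ge3$ and $N=S^d$. As in [1], two sites are adjacent when each coordinate differs by at most one modulo $S$. Define the *tower numbers* $\theta_0=1$, $\theta_{j+1}=2^{\theta_j}$, and let $\log^*N=\min\{j:\theta_j\ge N\}$.

**Theorem IV.4.** *Let $d\ge2$. Every structured realization of a relative controller on $\mathbb Z_S^d$ with at most $m\ge1$ states per site has a relative extension of order at most*
$$c_d\,mN\log^*N,$$
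*where $c_d$ depends only on $d$. If the original realization is admissible, the extension can be chosen admissible.*

*Proof.* See Appendix E. ∎

This bounds the total order. The construction concentrates added states at a sparse set of hubs.

## V. Discussion

### Exact and Approximate Realization

Theorem IV.1 concerns exact realization of a given transfer matrix. It does not show that a near-optimal $\mathcal H_2$ controller must pay the logarithm, since a nearby controller may be cheaper. The corresponding question for approximate realization with bounded gains remains open.

### The Role of the Graph

Corollary IV.2 is tight up to a constant at bounded degree, but we have not determined the best dependence on $\Delta$. We also do not know whether $\log^*N$ in Theorem IV.4 can be replaced by a constant.

## VI. Conclusion

On a connected undirected graph with scalar measurements, locality and relative sensing can be imposed together on a realization whenever each can be imposed separately. The combination has a cost in memory that has no centralized counterpart. At bounded degree, order $n$ grows to at most $O(n\log n)$, and this is attained whenever the diameter exceeds $n$.

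## Appendix

### A. Proofs of Lemma III.2 and Proposition III.5

Let $\xi^\circ=(sI-A)^{-1}By$ be the original state. For large $|s|$ define
$$\Gamma_i=\sum_{k\ge0}\tau^{k+1}h_i^k\,r_i^k .$$
Using $sI-A=\tau^{-1}I-M$, $r_i^0=y_i$ and $h_i^{k+1}=\sum_jM_{ij}h_j^k$, we obtain
$$[(sI-A)\Gamma]_i=h_i^0y_i+\sum_{k\ge0}\tau^{k+1}\Big(h_i^{k+1}r_i^{k+1}-\sum_jM_{ij}h_j^kr_j^k\Big)=h_i^0y_i-f_i .$$
Since $h_i^0=\sum_jB_{ij}$, the signal $\xi=\xi^\circ-\Gamma$ satisfies the first equation of (3).

By (4), $\sum_jC_{ij}h_j^k=0$, so $C\Gamma=g$. Also $D\mathbf 1=0$. The output of (3) is therefore
$$C\xi+Dy+C\Gamma=C\xi^\circ+Dy=Ky .$$
Both transfer matrices are rational, so equality for large $|s|$ proves the lemma. ∎

For the proposition, take instead $\Gamma_i=H_iy_i$. The identities $(sI-A)H=B\mathbf 1$ and $CH=0$ give (3) in the same way, with
$$f_i=\sum_jA_{ij}H_j\,(y_j-y_i),\qquad g_i=\sum_jC_{ij}H_j\,(y_j-y_i).$$
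Site $i$ runs one minimal realization of the strictly proper filter $H_j$ for each neighbor $j$. By (4), $B\mathbf 1$ lies in the unobservable subspace, so each $H_j$ is stable when $(C,A)$ is detectable. ∎

### B. Proof of Theorem III.3

*Construction.* Fix a ranking of the sites, and let $c(i,k)$ be the top-ranked site within distance $k$ of $i$. This is a reference schedule, since $\mathcal A$ is connected. The ball of radius $k+1$ about $i$ is the union of the balls of radius $k$ about the sites of $\mathcal N_i$. We can therefore choose $p(i,k)\in\mathcal N_i$ with
$$c(i,k+1)=c(p(i,k),k).$$

For $j\in\mathcal N_i$ put
$$\eta_{ij}^k=\tau^{k+1}\big(r_j^k-r_i^k\big).$$
If $c(i,k)=c(j,k)$, this signal is zero and is omitted. Otherwise we make it a state at site $i$. Telescoping along the walk $p(i,k),\,i,\,j,\,p(j,k)$ gives
$$\begin{aligned}
(s+\alpha)\,\eta_{ij}^0&=y_j-y_i,\\
(s+\alpha)\,\eta_{ij}^{k+1}&=\eta^k_{j,p(j,k)}+\eta^k_{ij}-\eta^k_{i,p(i,k)} .
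\end{aligned} \tag{6}$$
The right-hand sides involve only a local difference and states at $i$ or $j$. Thus (6) is structured and relative. It is triangular in $k$, with all eigenvalues equal to $-\alpha$.

The signals required in (5) are $\eta_{ij}^k$ and
$$\tau^{k+1}\big(r_j^k-r_i^{k+1}\big)=\eta_{ij}^k-\eta^k_{i,p(i,k)} .$$
Both are available at site $i$. Lemma III.2 now gives (a), for any ranking.

*Counting states.* For an edge $e=\{i,j\}$, let $J_e$ be the number of ages $k\ge0$ with $c(i,k)\ne c(j,k)$. This edge contributes $J_e$ states at each endpoint.

List the sites in nondecreasing order of distance from $\{i,j\}$. Call a position in the list a *record* if its site outranks all earlier sites. Let $U_k$ be the set of sites within distance $k$ of $\{i,j\}$.

For $k\ge1$, the balls of radius $k$ about $i$ and about $j$ both contain $U_{k-1}$ and lie in $U_k$. If the top site of $U_k$ belongs to $U_{k-1}$, then $c(i,k)=c(j,k)$. A disagreement at age $k\ge1$ therefore produces a record at distance exactly $k$. Hence $J_e-1$ is at most the number of records in positions $3,\dots,N$.

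Choose the ranking uniformly at random. The relative rank of position $t$ among the first $t$ positions is uniform, and these relative ranks are independent. Records therefore occur independently with probabilities $1/t$, and
$$\mathbb E\,2^{J_e}\le2\prod_{t=3}^N\Big(1+\frac1t\Big)=\frac{2(N+1)}3\le N .$$
Some ranking thus satisfies $\sum_e2^{J_e}\le EN$. For that ranking, convexity gives $\sum_eJ_e\le E\log N$. Also each $J_e\le\log(EN)\le3\log N$. This proves (b). ∎

### C. Proof of Theorem IV.1

We may assume $L>16$. Let $(A,B,C,D)$ be a structured relative realization of $K$. Define the real-linear map
$$\mathcal Ox=C(sI-A)^{-1}x,$$
and let $G_k$ be the strictly proper part of $s^kG$.

*Independence.* Choose a nonzero entry of $G$, belonging to site $i$, and let $\delta$ be its relative degree. One of $a,a'$ is at distance at least $L/2$ from $i$. The $(i,j)$ block of $CA^kB$ vanishes when $\operatorname{dist}(i,j)>k+2$. Hence
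$$\delta\ge L/2-1\ge(L+1)/4 .$$
For $k<\delta$, the chosen entry of $G_k$ has relative degree $\delta-k$. So $G_0,\dots,G_{\delta-1}$ are linearly independent over $\mathbb R$.

*Local representatives.* Call the set of sites at distance $t$ from $a$ *layer $t$*. For $0\le t<L$, let $\chi_t$ be the indicator vector of layers $0,\dots,t$, and put $x_t=B\chi_t$. These layers contain $a$ but not $a'$, so $\mathcal Ox_t=G$. It follows that
$$\mathcal OA^kx_t=G_k .$$
If $i$ is in neither layer $t$ nor layer $t+1$, then $\chi_t$ is constant on $\mathcal N_i$. Since $B$ is structured and $B\mathbf 1=0$, this gives $(x_t)_i=0$. Thus $A^kx_t$ is supported in layers $t-k,\dots,t+1+k$.

For an interval $I\subseteq\{0,\dots,L\}$ of layers, let $V_I$ be the image under $\mathcal O$ of the state vectors supported in those layers. Taking $t=\min I+\lfloor|I|/2\rfloor-1$ shows that
$$G_k\in V_I\qquad\text{for }0\le k<\lfloor|I|/2\rfloor . \tag{7}$$

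*Summing over scales.* Split $I$ into two intervals $I',I''$ whose lengths differ by at most one. Then $V_I=V_{I'}+V_{I''}$. By (7), both summands contain $G_k$ for $k<\lfloor|I|/4\rfloor$, and these vectors are independent. Therefore
$$\dim V_{I'}+\dim V_{I''}\ge\dim V_I+\frac{|I|-3}4 . \tag{8}$$

Start from $\{0,\dots,L\}$ and split every interval in each of $q=\lfloor\log(L+1)\rfloor$ rounds. Round $j=0,\dots,q-1$ splits $2^j$ intervals of total length $L+1$. The final intervals are disjoint, so the order is at least the sum of their dimensions $\dim V_I$. By (8), this sum is at least
$$\sum_{j=0}^{q-1}\frac{L+1-3\cdot2^j}4\ \ge\ \frac{(L+1)(q-3)}4\ \ge\ \frac L4\log\frac L{16}. \qquad ∎$$

### D. Proof of Proposition IV.3

Use the layers of Appendix C. Put $T=L/2$, and say that the input at time $T-k$ has age $k$. By induction on time, $\xi_i(T)$ depends on that input only through its differences within distance $k$ of $i$.

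For $\ell=2,\dots,q$, call the ages $2^{\ell-2}\le k<2^{\ell-1}$ *level $\ell$*. Consider the following family of inputs. At each age of level $\ell$, the input is a $\{0,1\}$-valued function of the layer and is zero at layer $0$. It may jump between layers $\mu$ and $\mu+1$ only if $\mu<L$ is an odd multiple of $2^{\ell-1}$. At all other times the input is zero. The logarithm of the size of this family is
$$\sum_{\ell=2}^q2^{\ell-2}\,2^{q-\ell}=\frac L4\log\frac L2 .$$
It suffices to show that distinct members give distinct states $\xi(T)$.

Suppose $y\ne y'$ give the same state. Let $\ell$ be the highest level at which they differ. At some age $k$ of that level, they differ at a layer $\lambda\le L$ that is a multiple of $2^\ell$.

Form a third input $y''$ as follows. At each age, it agrees with $y$ up to layer $\lambda$ and has the jumps of $y'$ beyond that layer. Its values at any one time lie among three consecutive integers. After a common shift, which the sites cannot detect, it is an allowed input.

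At levels above $\ell$ the three inputs coincide. At a level $\ell'\le\ell$, the permitted jumps nearest to $\lambda$ have $\mu=\lambda\pm2^{\ell'-1}$, while the ages are less than $2^{\ell'-1}$. So sites in layers up to $\lambda$ have the same state at time $T$ under $y''$ as under $y$. The remaining sites have the same state under $y''$ as under $y'$.

All three inputs thus give the same $\xi(T)$, and hence the same later states. But $y''$ and $y'$ give different values of $y_a-y_{a'}$ at age $k$. This value must be determined by the state at time $T-k+L/2\ge T$, a contradiction. ∎

### E. Proof of Theorem IV.4

All implied constants depend only on $d$.

A signal is *held* at a site if it is a linear combination of added states there. If a scalar $z$ is held at $v$ and $t\ge\operatorname{dist}(v,w)$, a chain of $t$ first-order states makes $\tau^tz$ held at $w$. We call this chain a *wire of length $t$*. Consecutive states of a wire lie at equal or adjacent sites.

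*The schedule.* Let $q=\lceil\log S\rceil$. For $0\le\ell\le q$, a *level-$\ell$ cube* is a nonempty intersection of $\{0,\dots,S-1\}^d$ with a dyadic cube of side $2^\ell$. Its *corner* is its coordinatewise least site. There are $O(N2^{-\ell d})$ such cubes. Each is adjacent to at most $3^d$ others of its level. The corners of those cubes, and the corner of its parent, are within distance $2^\ell$ of its own corner.

Assign ages to levels as follows:

- level $0$ has the ages $0\le k<4$;
- level $\ell$, for $1\le\ell<q$, has the ages $2^{\ell+1}\le k<2^{\ell+2}$;
- level $q$ has all remaining ages.

Let $c(i,k)$ be the corner of the cube that contains $i$ at the level of $k$. Split the age-$k$ term of $f_i$ in (5) as
$$\sum_jM_{ij}h_j^k\,\tau^{k+1}\big(r_j^k-r_i^k\big)\ +\ h_i^{k+1}\tau^{k+1}\big(r_i^k-r_i^{k+1}\big). \tag{9}$$

We call the first part of (9), and the terms of $g_i$, *boundary terms*. They vanish unless $i$ has a neighbor outside its cube. We call the second part a *switching term*. It occurs only at the last age $k=2^{\ell+2}-1$ of a level $\ell<q$.

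For each cube these terms involve $O(1)$ scalar differences $z$, between its corner and the corners of its neighbors and parent. Level $q$ contributes no terms. Level $0$ involves only differences between adjacent sites and costs $O(N)$ states. It remains to generate the terms of levels $1\le\ell<q$.

*Step 1: forming the differences.* If $\operatorname{dist}(v,w)\le2^\ell$, then $\tau^{2^\ell}(y_w-y_v)$ can be held at $v$ using $(\ell+1)2^\ell$ states. For $\ell=0$ this takes one state. For $\ell\ge1$, split a shortest path at its midpoint, treat the two halves by induction, and bring both results to $v$ by wires of length $2^{\ell-1}$.

Thus every corner can hold $\tau^{2^\ell}z$ for each of its differences $z$. Since $d\ge2$, the total cost is
$$\sum_\ell O\big(N2^{-\ell d}(\ell+1)2^\ell\big)=O(N).$$

*Step 2: sending the differences to hubs.* For level $\ell$, let $\rho$ be the largest tower number not exceeding $2^\ell$. Call the cubes of side $\rho$ *blocks*, and call their corners *hubs*.

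Send each signal down the cube hierarchy to the hubs. A child cube of side $\rho'$ is reached from its parent by a wire of length $\rho'$. Every hub in the level-$\ell$ cube then holds $\tau^{2^{\ell+1}-\rho}z$. Summing over dyadic $\rho'\ge\rho$, the cost is $O(N\rho^{1-d})$.

At most $2d(2^\ell/\rho)^{d-1}$ blocks in each cube contain a site with a boundary term of this level. At each of their hubs, append a wire of length $2^{\ell+1}$ that stays at the hub. That hub now holds $\tau^{k+1-\rho}z$ for every age $k$ of the level.

For the switching difference, insert a wire of length $2^{\ell+1}$ at the corner before sending the signal down. Every hub then holds $\tau^{2^{\ell+2}-\rho}z$. These two additions also cost $O(N\rho^{1-d})$.

A given $\rho$ serves at most $\rho$ levels, because those levels have $2^\ell<2^\rho$. Step 2 therefore costs $O(N\rho^{2-d})=O(N)$ for each block size.

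*Step 3: delivering the boundary terms.* Fix $\rho$ and a block $P$. Let $\partial P$ be the set of sites $i$ for which $\mathcal N_i$ meets both $P$ and its complement. It contains $O(\rho^{d-1})$ sites, all within distance $\rho$ of the hub.

For $i\in P$, add up the boundary terms of all levels served by $\rho$. The sum vanishes unless $i\in\partial P$. By Step 2 it equals $\tau^\rho$ times a signal held at the hub.

This signal takes values in a space of dimension $O(m)$. Indeed, $f_i$ has at most $m$ entries, and $g_i$ lies in the span of the columns of the blocks $C_{ij}$, $j\in\mathcal N_i$. So $O(m)$ wires of length $\rho$ deliver it. The cost is $O(m\rho^d)$ per block.

*Step 4: replacing the switching terms.* Switching terms occur throughout $P$, and wiring them to every site would cost too much. We reproduce their effect from $\partial P$ instead.

Let $Z=\operatorname{span}\{h^k:k\ge0\}$. Then $AZ\subseteq Z$, and $CZ=0$ by (4). Let $\Pi$ be the coordinate projection onto the states in $P$, and put $Z_P=\Pi Z$. The switching terms in $P$, summed over the levels served by $\rho$, equal $\tau^\rho\varphi$. Here $\varphi$ is held at the hub and takes values in $Z_P$, because the references are constant on $P$.

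Choose a linear map $R:Z_P\to Z$ with $\Pi R=I$, and set $\hat A=\Pi AR$. Place at the hub the system
$$\dot\zeta=\hat A\zeta+\varphi,\qquad\zeta\in Z_P,$$
which has at most $m\rho^d$ states. Since $\varphi=(sI-A)\zeta+(A-\hat A)\zeta$,
$$C(sI-A)^{-1}\varphi=C\zeta+C(sI-A)^{-1}(A-\hat A)\zeta .$$
The transfer matrix of (3) is therefore unchanged if we replace $\tau^\rho\varphi$ in $f$ by $\tau^\rho(A-\hat A)\zeta$ and add $\tau^\rho C\zeta$ to $g$.

Both new signals are supported on $\partial P$. For the first, this follows from $(A-\hat A)\zeta=(A\Pi-\Pi A)R\zeta$. For the second, $(C\zeta)_i=(CR\zeta)_i=0$ when $\mathcal N_i\subseteq P$, and $(C\zeta)_i=0$ when $\mathcal N_i$ misses $P$. They can be delivered as in Step 3, at cost $O(m\rho^d)$.

*Total order.* There are $O(N\rho^{-d})$ blocks of side $\rho$, so Steps 2–4 cost $O(mN)$ for each block size. At most $\log^*N$ sizes occur. All added states are driven by local differences or by added states at equal or adjacent sites. The result is a relative extension of order $O(mN\log^*N)$.

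*Admissibility.* Suppose $(C,A)$ is detectable, so that $A|_Z$ is Hurwitz. The added dynamics form a cascade of first-order filters $\tau$ and the systems of Step 4. By Lemma III.1, it suffices to choose each $R$ so that $\hat A$ is Hurwitz.

Fix one right inverse $R_0$, and let $Z_0=Z\cap\ker\Pi$. The other right inverses are $R_0+\Theta$ with $\Theta:Z_P\to Z_0$. They give
$$\hat A=\Pi AR_0+(\Pi A|_{Z_0})\,\Theta .$$
Choosing $\Theta$ is thus a state feedback problem for the pair $(\Pi AR_0,\ \Pi A|_{Z_0})$.

Let $\lambda$ be an uncontrollable eigenvalue of this pair. Then some complex functional $\psi\ne0$ on $Z_P$ satisfies $\psi\Pi AR_0=\lambda\psi$ and $\psi\Pi A|_{Z_0}=0$. For $x\in Z$ we have $x-R_0\Pi x\in Z_0$, so
$$\psi\Pi Ax=\lambda\,\psi\Pi x .$$
The functional $\psi\Pi$ is nonzero on $Z$. Hence $\lambda$ is an eigenvalue of $A|_Z$, and $\operatorname{Re}\lambda<0$. The pair is stabilizable, so a suitable $\Theta$ exists. ∎
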